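\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\title{How Resurgence Arises in Generic Evolutionary Games\\ with No Permanent Subgame and No Uninvadable Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setcounter{secnumdepth}{0}

\begin{abstract}
\noindent A recent model of democratic backsliding explains the repeated return of disruption by an attracting heteroclinic cycle among three strategies. Its analysis is planar and uses linear payoffs. We allow any number $n\ge3$ of strategies and any pattern of pairwise advantages, assuming that the normalized payoff matrix has nonzero principal minors of every order above one. Under replicator dynamics, either some subgame with at least two strategies is permanent, or almost every trajectory spends only $O((\log T)^{n-2})$ of its first $T$ time units away from single-strategy states. If no subgame is permanent and every strategy can be invaded, almost every trajectory approaches a network of boundary faces exponentially fast, at least three strategies keep returning to dominance, and the time average fails to converge. For the three-strategy cycle, our criterion is the classical product condition. The conclusions extend to smooth selection dynamics with generic invasion rates whose mixed invariant measures expand volume. This class is open and admits encounter-dependent penalties of any strength.
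\end{abstract}

\noindent\textbf{Keywords:} replicator dynamics, heteroclinic network, permanence, time averages, nonlinear payoffs, democratic backsliding

\section{Introduction}

A political behavior that has been defeated need not stay defeated. Topaz~\cite{Topaz} gives an evolutionary account of how attacks on democratic institutions can return. In his model, defenders displace disruptors, a non-punishing public displaces defenders, and disruptors then displace that public. His resurgence result, Proposition~1 of~\cite{Topaz}, applies when the product of the three rates of decline exceeds the product of the three rates of invasion. Every interior trajectory other than the equilibrium then tends to the boundary cycle, lingers for ever longer near single-strategy states, and has no limiting time average.

That result concerns exactly three strategies, linear payoffs, and replicator dynamics. Topaz draws attention to each restriction. In particular, his proof excludes periodic orbits and applies the Poincar\'e--Bendixson theorem, and neither step is available once a fourth strategy is added. We ask what the product condition becomes in an arbitrary game, and whether it still governs the population from almost every starting point.

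The answer involves \emph{permanence}. A subgame with two or more strategies is permanent if there is a positive level above which all its shares eventually stay, whenever exactly those strategies are present. In a generic game with $n\ge3$ strategies, we prove that the absence of a permanent subgame forces almost every trajectory to spend only $O((\log T)^{n-2})$ time in mixed states up to time $T$. Here \emph{generic} means that the principal minors of order at least two of the normalized payoff matrix are nonzero. Almost every trajectory then either converges to an uninvadable strategy or undergoes endless resurgence. We assume no cycle, symmetry, or definiteness. The criterion is a finite linear-algebra test, and it is necessary as well as sufficient for mixed states to be almost surely negligible in every subgame.

The proof applies to general selection dynamics under a condition on volume. A long contest among several strategies expands volume exponentially, while the room available in logarithmic coordinates grows only polynomially. The difficulty is that contests can occur on any face of the simplex, at any time scale, and the motion between them can contract volume. Our main step is an induction over faces and scales that bounds this contraction along every interior trajectory. We verify the volume condition for a class of nonlinear penalties and for pairwise imitation rules, under payoff conditions stated in Results.

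Four bodies of work are closest to ours. The first is the three-strategy theory of May and Leonard, Zeeman, Gaunersdorfer, and Hofbauer~\cite{MayLeonard,Zeeman,Gaunersdorfer,GH}, on which the resurgence result of~\cite{Topaz} rests.

The second concerns cycles in higher dimensions. There are local stability criteria for heteroclinic cycles and surfaces~\cite{Hofbauer94,HS98,AMY}, and Biggar and Papadimitriou~\cite{BP} recently gave a spectral test for the stability of a prescribed cycle in a multiplayer game. Global attraction has been proved for particular competitive systems and games~\cite{HouBaigent,Viossat}. For best-response dynamics, Bena\"im, Hofbauer, and Hopkins~\cite{BHH} analyze the attracting polygon of games organized around a single cycle, and Hofbauer, Sorin, and Viossat~\cite{HSV} relate those dynamics to replicator time averages. Our results are global, and they allow many interlocking cycles.

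The third is permanence theory. We use Jansen's sufficient condition~\cite{Jansen}, and we follow Schreiber~\cite{Schreiber} in testing growth rates against invariant measures.

The fourth is volume analysis, which goes back to Eshel and Akin~\cite{EshelAkin}. Hofbauer and Sigmund~\cite{HS98,HS03} connect a negative equilibrium payoff with volume expansion and escape toward the boundary. Cheung and Piliouras~\cite{CP} set exponential expansion against polynomial room to show that multiplicative weights in zero-sum games repeatedly visits nearly pure states from a dense set of starting points. Hirota~\cite{Hirota} uses a related estimate to discard null sets. We borrow this comparison. Our contribution is to make it uniform over all faces and scales. To our knowledge, the resulting polylogarithmic bound and its characterization by permanence are new.

Results introduces the dynamics, bounds the time spent in mixed states, derives resurgence, and then treats linear payoffs, nonlinear extensions, and the backsliding model. Discussion sets out the limits of these results. Methods supplies the supporting calculations.

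\section{Results}

\subsection{Strategies, growth rates, and dynamics}

Let $\Delta$ be the simplex of compositions of $n$ strategies, with vertices $e_1,\dots,e_n$. A \emph{mixture} is a composition other than a vertex. For a set $S$ of strategies, $\Delta_S$ is the face spanned by its vertices, and $\Delta_S^\circ$ is the open face on which exactly the strategies in $S$ are present. We study selection dynamics
\begin{equation}
\dot x_i=x_if_i(x),\qquad f\in C^1(\Delta,\mathbb R^n),\qquad \sum_i x_if_i(x)=0.
\label{eq:dyn}
\end{equation}
Each open face is invariant. \emph{Almost every} refers to Lebesgue measure on initial compositions.

The \emph{invasion matrix} has entries $M_{ij}=f_i(e_j)$ and zero diagonal. Strategy $i$ \emph{invades} $j$ if $M_{ij}>0$. Replicator dynamics have $f_i=\pi_i-\bar\pi$, where $\pi_i$ is the payoff to $i$ and $\bar\pi=\sum_i x_i\pi_i$. For linear payoffs, we subtract constants from columns to make the diagonal zero, so that $\pi=Mx$. The exploitation regime of~\cite{Topaz} has strategies $D,P,A$, for defenders, the public, and disruptors, and
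\begin{equation}
M^{(1)}=\begin{pmatrix}0&-a_D&b_D\\ b_P&0&-a_P\\ -a_A&b_A&0\end{pmatrix}
\end{equation}
with six positive parameters. Its product condition is
\begin{equation}
a_Da_Pa_A>b_Db_Pb_A.
\label{eq:product}
\end{equation}

Write $\partial_i$ for the derivative at $x$ in the direction $e_i-x$, and set
\begin{equation}
\sigma(x)=\sum_i x_i\,\partial_if_i(x).
\end{equation}
This is the divergence of \eqref{eq:dyn} in log-ratio coordinates. Our two assumptions are as follows.
\begin{itemize}
\item[(G)] Every principal submatrix $M_S$ with $|S|\ge2$ is invertible.
\item[(V)] Every invariant probability measure $\nu$ carried by an open face $\Delta_S^\circ$ with $|S|\ge2$ has $\int\sigma\,d\nu>0$.
\end{itemize}
Condition (G) excludes finitely many algebraic hypersurfaces of matrices, and it gives $\alpha=\min_{i\ne j}|M_{ij}|>0$. Condition (V) says that sustained mixing expands volume. Later subsections reduce it to conditions on payoffs.

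We measure mixing by
\begin{equation}
\psi(x)=1-\max_i x_i,\qquad W(T)=\int_0^T\psi(x(t))\,dt.
\end{equation}
The time in $[0,T]$ during which no share exceeds $1-\varepsilon$ is at most $W(T)/\varepsilon$. The \emph{depth} of strategy $i$ is $d_i=-\log x_i\ge0$. Since $\dot d_i=-f_i$, depths change at speed at most $L=\max(1,\max_{i,x}|f_i(x)|)$.

Methods verifies three facts that hold for all dynamics \eqref{eq:dyn}. First, for some constant $C_0$,
\begin{equation}
|\sigma|\le C_0\psi,\qquad |f_i(x)-(Mx)_i|\le C_0\psi(x).
\label{eq:lip}
\end{equation}
Second, if $x(0)$ is uniformly distributed on $\Delta$, then
\begin{equation}
\mathbb E\exp\Big(\int_0^T\sigma(x(t))\,dt\Big)\le C(1+T)^n.
\label{eq:volume}
\end{equation}
Third, every invariant probability measure $\nu$ on $\Delta_S^\circ$ satisfies
\begin{equation}
\int f_i\,d\nu=0\qquad\text{for all } i\in S.
\label{eq:balance}
\end{equation}

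\subsection{Mixed populations: a polylogarithmic bound}

Assume (G) and (V). We first show that long contests expand volume at a uniform rate, and then decompose an arbitrary trajectory into such contests and a controlled remainder.

The starting point is a version of (V) for closed faces. If $|S|\ge2$ and $\nu$ is an invariant probability measure on $\Delta_S$, then
\begin{equation}
\int f_i\,d\nu=0\ \text{ for all }i\in S\quad\Longrightarrow\quad\int\sigma\,d\nu>0.
\label{eq:closed}
\end{equation}
Indeed, the restriction of $\nu$ to each open face is invariant, and $\sigma$ vanishes at the vertices. If $\int\sigma\,d\nu\le0$, condition (V) therefore forces $\nu$ to be carried by the vertices. Its vector $m$ of vertex weights then satisfies $M_Sm=0$, contrary to (G).

Put $d_S=\max_{i\in S}d_i$ and $y_S=\sum_{i\notin S}x_i$. There is a $\delta\in(0,1)$ such that, for every interior trajectory, every $S$ with $|S|\ge2$, and every interval $J=[s,t]$,
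\begin{equation}
\max\Big\{1,\ d_S(s),\ d_S(t),\ \int_J y_S\Big\}\le\delta|J|
\quad\Longrightarrow\quad \int_J\sigma\ge\delta|J|.
\label{eq:contest}
\end{equation}
Otherwise, take counterexamples with $\delta\to0$ and a common $S$. Their lengths tend to infinity, so a subsequence of their normalized occupation measures converges weakly to an invariant measure $\nu$. The bound on $y_S$ places $\nu$ on $\Delta_S$. For $i\in S$, the identity $\int_Jf_i=d_i(s)-d_i(t)$ gives $\int f_i\,d\nu=0$. Finally $\int\sigma\,d\nu\le0$, which contradicts \eqref{eq:closed}.

Now set $\chi=\delta\psi-\sigma$, so that $\chi\le C_1\psi$ with $C_1=C_0+1$. We claim that for $2\le k\le n$ and $B\ge1$ there is a constant $C(k,B)>0$ with the following property. For every interior trajectory, every $T\ge2$, and every compact interval $I$ of length at most $T$,
\begin{equation}
|S|=k,\quad\int_I y_S\le B\quad\Longrightarrow\quad\int_I\chi\le C(k,B)(\log T)^{k-2}.
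\label{eq:induction}
\end{equation}

To prove the claim, let $\ell=\lceil\log_2T\rceil$ and $K=B/\delta$. For $0\le r\le\ell$, let $J_r$ be the convex hull, possibly empty, of $\{t\in I:d_S(t)\le2^r\}$. Put $J_{\ell+1}=I$. These compact intervals increase with $r$. Call an index $r\le\ell$ \emph{long} if $|J_r|\ge K2^r$. Let $p$ be the largest long index, with $p=0$ if there is none.

If $p$ is long, then $\delta|J_p|\ge B2^p$, and $d_S\le2^p$ at both ends of $J_p$. Thus \eqref{eq:contest} applies, and $\psi\le1$ gives $\int_{J_p}\chi\le0$. If no index is long, then $|J_0|<K$. In either case,
\[
\int_{J_p}\chi\le C_1K.
\]
The rest of $I$ is the union of the shells $J_{r+1}\setminus J_r$ for $p\le r\le\ell$. The $r$th shell consists of at most two intervals, and $d_S>2^r$ throughout it. Its total length is less than $K2^{r+1}$, by the maximality of $p$ when $r<\ell$, and because $|I|\le2^\ell$ when $r=\ell$.

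Suppose first that $k=2$. On the $r$th shell, the smaller of the two shares in $S$ is below $e^{-2^r}$, so $\psi\le y_S+e^{-2^r}$. The shells together contribute at most
\[
C_1\Big(B+K\sum_{r\ge0}2^{r+1}e^{-2^r}\Big).
\]
This is independent of $T$, as required.

Suppose next that $k>2$ and that the claim holds for $k-1$ and every $B$. Cut the $r$th shell into at most $4KL+2$ intervals of length at most $2^{r-1}/L$. At one point of each piece, choose $i\in S$ with $d_i>2^r$. The speed bound gives $d_i\ge2^{r-1}$ on the closure of the piece, so the integral of $x_i$ over it is at most $2^{r-1}e^{-2^{r-1}}\le1$. The claim therefore applies there with $S\setminus\{i\}$ and $B+1$. Summing over pieces and shells gives
\[
\int_I\chi\le C_1K+(\ell+1)(4KL+2)\,C(k-1,B+1)(\log T)^{k-3}.
\]
Since $\ell+1=O(\log T)$, this completes the induction.

Taking $S$ to contain all strategies gives, along every interior trajectory and with a constant independent of the trajectory,
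\begin{equation}
\delta W(T)\le\int_0^T\sigma(x(t))\,dt+C(n,1)(\log T)^{n-2}.
\label{eq:main}
\end{equation}
For $n\ge3$, combining \eqref{eq:main} with \eqref{eq:volume} yields $\mathbb E\,e^{\delta W(T)}\le\exp(\delta C(\log T)^{n-2})$ for a new constant $C$. Markov's inequality gives the tail bound below. We apply it at integer $T$ with $s=(2/\delta)\log T$, and use the Borel--Cantelli lemma and the monotonicity of $W$. This proves our first result.

\medskip
\noindent\textbf{Proposition 1 (Brief mixing).} \emph{Let $n\ge3$ and assume (G) and (V). There are $C,\delta>0$ such that, for $x(0)$ uniformly distributed on $\Delta$,
\[
\mathbb P\big(W(T)>C(\log T)^{n-2}+s\big)\le e^{-\delta s}\qquad(T\ge2,\ s\ge0).
\]
Almost every trajectory satisfies $W(T)=O((\log T)^{n-2})$.}

\medskip
For $n=2$, the same argument gives $W(T)=O(\log T)$. Conditions (G) and (V) pass to every face, since the terms of $\sigma$ belonging to absent strategies vanish. Hence $W(T)=o(T)$ for almost every trajectory within each face.

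\subsection{Successive takeovers: a resurgence network}

We continue to assume (G) and (V), and ask how the dominant strategies succeed one another. The answer uses a property of the invasion matrix alone.
\begin{itemize}
\item[(N)] For every mixture $m$, there is an $i$ with $m_i>0$ and $(Mm)_i<0$.
\end{itemize}
Suppose that (N) fails, and let $S$ be minimal among the supports of mixtures that violate it. Methods shows, using only (G), that there are strictly positive vectors $z,q\in\mathbb R^S$ with
\begin{equation}
M_Sz=\mathbf 1,\qquad q^\top M_S=\mathbf 1^\top.
\label{eq:minimal}
\end{equation}
On $\Delta_S^\circ$, the function $\sum_{i\in S}q_i\log x_i$ is nonpositive, and by \eqref{eq:lip} its time derivative is at least $1-C\psi$. Every trajectory in that open face would then have $\liminf W(T)/T>0$, contradicting the preceding subsection. Thus (N) holds.

Fix an interior trajectory with $W(T)=o(T)$, and let $\bar x(T)=T^{-1}\int_0^Tx(t)\,dt$. By \eqref{eq:lip},
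\begin{equation}
d_i(s)-d_i(t)=\int_s^t(Mx)_i+O(W(t))\qquad(0\le s\le t).
\label{eq:depth}
\end{equation}
In particular,
\begin{equation}
(M\bar x(T))_i=-\frac{d_i(T)}T+O\Big(\frac{1+W(T)}T\Big).
\label{eq:average}
\end{equation}
Let $R$ be the nonempty set of strategies $j$ with $\limsup\bar x_j(T)>0$.

Our main observation is that late times are preceded by long windows dominated by one strategy. Given $T_k\to\infty$, pass to a subsequence on which each $d_i(T_k)/T_k$ has a limit $\theta_i$. Let $S=\{i:\theta_i=0\}$, and choose $h\in(0,1)$ with $Lh<\theta_i$ for all $i\notin S$. Shares outside $S$ tend to zero uniformly on the windows $[(1-h)T_k,T_k]$. Along a further subsequence, the averages of $x$ over these windows converge to some $m\in\Delta_S$. For $i\in S$, equation~\eqref{eq:depth} gives
\[
h(Mm)_i=\lim_k\frac{d_i((1-h)T_k)-d_i(T_k)}{T_k}\ge0.
\]
By (N), $m$ is a vertex $e_j$. We call $j$ the \emph{incumbent} of the subsequence, and note that $j\in R$. Uniformly for $s\le t$ in the window,
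\begin{equation}
d_i(s)-d_i(t)=M_{ij}(t-s)+o(T_k).
\label{eq:window}
\end{equation}

Let $\Gamma_j$ be the face spanned by $j$ and the strategies that invade it, and put $\Gamma=\bigcup_{j\in R}\Gamma_j$. By \eqref{eq:window}, every strategy absent from the incumbent's face $\Gamma_j$ has depth at least $\alpha hT_k-o(T_k)$ at time $T_k$. Every sequence of times tending to infinity has a subsequence of this kind, so
\[
\limsup_{T\to\infty}\ T^{-1}\log\operatorname{dist}(x(T),\Gamma)<0.
\]

Every $j\in R$ occurs as an incumbent. Choose $T_k$ with $\bar x_j(T_k)\to\eta=\limsup\bar x_j>0$. If the incumbent were another strategy, we would have $\bar x_j((1-h)T_k)\to\eta/(1-h)>\eta$, which is impossible. Now take a time in the middle third of the window. Use \eqref{eq:window} to compare it with the left endpoint when $M_{ij}<0$, and with the right endpoint when $M_{ij}>0$. Since depths are nonnegative, throughout the middle third
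\begin{equation}
d_i\ge\alpha hT_k/3-o(T_k)\qquad\text{for all } i\ne j.
\label{eq:reign}
\end{equation}

Suppose that $\bar x(T)$ converges to $m$. Its support is $R$, and $d_i(T)/T\to-(Mm)_i$ by \eqref{eq:average}. By \eqref{eq:reign}, each member of $R$ dominates at arbitrarily late times, so $(Mm)_i=0$ for $i\in R$. Condition (G) forces $m=e_j$ for some $j$. For $i\ne j$, the limit $-M_{ij}$ of $d_i(T)/T$ is nonnegative and nonzero. Thus $j$ is uninvadable and the trajectory converges to $e_j$ exponentially. For the rest of this subsection, suppose instead that $\bar x(T)$ does not converge. Then $|R|\ge2$.

The set $R$ is strongly connected by the invasion relation. If it were not, we could partition it into nonempty sets $R_1,R_2$ with $M_{ij}\le-\alpha$ for $i\in R_1$ and $j\in R_2$. Applying \eqref{eq:reign} to a member of $R_2$ gives a $c\in(0,\alpha)$ and arbitrarily large $T$ with $d_i(T)\ge cT$ for all $i\in R_1$. Put $h=c/(2L)$. These depths stay at least $cT/2$ on $[T,(1+h)T]$, so the shares outside $R_2$ have integral $o(T)$ there. For all sufficiently large such $T$, equation~\eqref{eq:depth} gives
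\[
d_i((1+h)T)\ge cT+\alpha hT-o(T)\ge c(1+h)T\qquad(i\in R_1).
\]
Iteration drives every share in $R_1$ to zero, contradicting the definition of $R$. Condition (N) also forbids two strategies from invading each other. Hence $|R|\ge3$. Moreover, each $j\in R$ invades a strategy that cannot invade it, so $\Gamma$ lies in the boundary of $\Delta$.

Finally, we count takeovers. Let $t_1$ be the first time that some strategy $j_1$ has share at least $3/4$. Let $t_{k+1}$ be the first time after $t_k$ that a strategy $j_{k+1}\ne j_k$ does so. These times are finite by \eqref{eq:reign}. Write $Z(T)$ for the number of them in $[0,T]$. Between $t_k$ and $t_{k+1}$, the share of $j_k$ spends at least $1/(2L)$ time units in $[1/4,3/4]$, and during that time $\psi\ge1/4$. Therefore $Z(T)\le1+8LW(T)$.

For a lower bound, note that $1-x_{j_k}\le4\psi$ on $[t_k,t_{k+1}]$. Suppose that $t_{k+1}/t_k\to\infty$ along a subsequence, on which we may fix $j_k=j$ and $j_{k+1}=i$. Then $\bar x(t_{k+1})\to e_j$, and \eqref{eq:average} gives $M_{ij}=0$, contrary to (G). The ratios $t_{k+1}/t_k$ are thus bounded for $k\ge2$, and $Z(T)$ grows at least logarithmically. Since $\min_id_i\le\log n$, equation~\eqref{eq:average} also locates the time average. We collect these conclusions.

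\medskip
\noindent\textbf{Proposition 2 (Resurgence with any number of strategies).} \emph{Assume (G) and (V). Consider an interior trajectory with $W(T)=o(T)$, a property that almost every trajectory has. Either it converges exponentially to an uninvadable vertex, or there are $c>0$ and a set $R$ of at least three strategies, strongly connected by invasion, such that:
\begin{enumerate}
\item[(i)] For all large $T$, the state $x(T)$ is within $e^{-cT}$ of the boundary network $\bigcup_{j\in R}\Gamma_j$.
\item[(ii)] For each $j\in R$, there are arbitrarily large $T$ with $x_j\ge1-e^{-cT}$ throughout $[T,(1+c)T]$.
\item[(iii)] For all large $T$, the number of takeovers satisfies $c\log T\le Z(T)\le1+8LW(T)$.
\item[(iv)] The time average does not converge, and $\max_i(M\bar x(T))_i=O(W(T)/T)$. Its accumulation points lie in the polyhedral set $\Sigma=\{m\in\Delta:\max_i(Mm)_i=0\}$.
\end{enumerate}}

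\subsection{Linear payoffs: an exact criterion}

Let $\pi=Mx$ under replicator dynamics, and assume only (G). A function subtracted from every $f_i$ contributes nothing to $\sigma$, because $\sum_ix_i(e_i-x)=0$. Also $\partial_i\pi_i=M_{ii}-\pi_i=-\pi_i$. Hence
\begin{equation}
\sigma=-\bar\pi.
\end{equation}
Suppose that (N) holds, and let $\nu$ be an invariant probability measure on $\Delta_S^\circ$ with $|S|\ge2$. Its mean $m$ is a mixture with support $S$. By \eqref{eq:balance}, $\int\bar\pi\,d\nu=(Mm)_i$ for every $i\in S$, and (N) makes this number negative. Thus (V) holds. In particular, every mixed equilibrium has negative payoff. Condition (V) in turn gives $W(T)=o(T)$ almost everywhere on each face, which rules out a permanent subgame.

Suppose instead that (N) fails, and take $S,z,q$ as in \eqref{eq:minimal}. Normalizing $z$ gives a mixed equilibrium with positive payoff. Jansen's theorem states that the replicator equation with matrix $M_S$ is permanent if some $v\in\Delta_S^\circ$ satisfies $v^\top M_Sx>x^\top M_Sx$ at every equilibrium $x$ on the boundary of $\Delta_S$~\cite{Jansen,HS98}. Take $v$ proportional to $q$. The left side is positive. The right side is zero at the vertices, and negative at the other boundary equilibria by the minimality of $S$. The subgame on $S$ is therefore permanent, and we have the following equivalence.

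\medskip
\noindent\textbf{Proposition 3 (Permanence or brief mixing).} \emph{For replicator dynamics with a zero-diagonal payoff matrix $M$ satisfying (G), the following are equivalent:
\begin{enumerate}
\item[(i)] No subgame with at least two strategies is permanent.
\item[(ii)] Every equilibrium other than a vertex has negative mean payoff.
\item[(iii)] Within every face, almost every trajectory has $W(T)=o(T)$.
\item[(iv)] Condition (N) holds.
\item[(v)] Condition (V) holds.
\end{enumerate}
When they hold and $n\ge3$, Propositions 1 and 2 apply.}

\medskip
Condition (ii) says that none of the vectors $M_S^{-1}\mathbf 1$ with $|S|\ge2$ is strictly positive. For $M^{(1)}$, condition (G) says that the two products in \eqref{eq:product} differ. The only mixed equilibrium is interior, and its payoff has the sign of $b_Db_Pb_A-a_Da_Pa_A$~\cite{Topaz}. The criterion is then exactly \eqref{eq:product}. In that case, $\Gamma$ is the May--Leonard cycle and $\Sigma$ is the boundary of the triangle traced by the time averages~\cite{Gaunersdorfer,GH}.

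\subsection{Nonlinear payoffs and other imitation rules}

Some costs arise only when several behaviors meet. For example, a defender might be penalized only for confronting a disruptor in front of a non-punisher, at expected cost $\kappa x_Px_A$. We call $g\in C^1(\Delta,\mathbb R^n)$ an \emph{encounter penalty} if each $g_i$ is nonnegative, vanishes at all vertices, and satisfies $\partial_ig_i\le-g_i$. This includes any polynomial $g_i$ with nonnegative coefficients whose monomials omit $x_i$ and involve at least two different shares, since $\partial_i$ multiplies such a monomial by minus its degree.

Replicator dynamics with $\pi=Mx-g$ still have invasion matrix $M$. Now $\partial_i\pi_i\ge-\pi_i$, so $\sigma\ge-\bar\pi$. If $\nu$ is an invariant probability measure on $\Delta_S^\circ$ with mean $m$, equation~\eqref{eq:balance} gives
\[
\int\sigma\,d\nu\ge-\int\bar\pi\,d\nu=-\int\pi_i\,d\nu\ge-(Mm)_i\qquad(i\in S).
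\]
Thus (N) implies (V), however large the penalty.

Next consider pairwise imitation with linear payoffs $\pi=Ux$, where $U$ has zero diagonal:
\begin{equation}
f_i=\sum_jx_j\,\phi(\pi_i-\pi_j),\qquad\phi\in C^1\text{ odd},\quad\phi'>0.
\label{eq:imitation}
\end{equation}
The Fermi rule has $\phi(s)=\tanh(\beta s/2)$~\cite{TNP}. The invasion matrix is $M_{ij}=\phi(U_{ij})$, and
\[
\partial_if_i=-f_i+\sum_jx_j\,\phi'(\pi_i-\pi_j)(-U_{ji}-\pi_i+\pi_j).
\]
Multiply by $x_i$ and sum. Since $\sum_ix_if_i=0$ and $\phi'$ is even,
\[
\sigma=-\sum_{i<j}x_ix_j\,\phi'(\pi_i-\pi_j)(U_{ij}+U_{ji}).
\]
If all the sums $U_{ij}+U_{ji}$ with $i\ne j$ are negative, then $\sigma\ge c\psi$ for some $c>0$, because $\sum_{i<j}x_ix_j\ge\psi/2$. This gives (V). With \eqref{eq:volume} and the Borel--Cantelli lemma, it also gives $W(T)=O(\log T)$ almost everywhere.

Finally, (G) and (V) together survive small perturbations. This is clear for (G). Suppose that $f$ satisfies both, and that $f^{(k)}\to f$ in $C^1$, where each $f^{(k)}$ violates (V) with a measure $\nu_k$. Along a subsequence, these measures lie on one open face $\Delta_S^\circ$ and converge weakly. The limit is carried by $\Delta_S$ and is invariant for $f$, because the flows converge uniformly at each fixed time. It satisfies \eqref{eq:balance} and $\int\sigma\,d\nu\le0$, contrary to \eqref{eq:closed}.

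\medskip
\noindent\textbf{Proposition 4 (Nonlinear dynamics).} \emph{For $n\ge3$, conditions (G) and (V) define a $C^1$-open set of dynamics \eqref{eq:dyn}, to which Propositions 1 and 2 apply. This set contains:
\begin{enumerate}
\item[(i)] replicator dynamics with payoffs $Mx-g$, where $M$ satisfies (G), the linear game $M$ has no permanent subgame, and $g$ is any encounter penalty;
\item[(ii)] the dynamics \eqref{eq:imitation}, whenever $U_{ij}+U_{ji}<0$ for all $i\ne j$ and the matrix $(\phi(U_{ij}))$ satisfies (G). In this case, $W(T)=O(\log T)$ for almost every trajectory.
\end{enumerate}}

\medskip
After time is rescaled, the Fermi dynamics converge in $C^1$ to replicator dynamics as $\beta\to0$. Openness therefore also covers the Fermi rule at sufficiently weak selection in every game that meets the conditions of Proposition~3.

\subsection{The exploitation regime: variants and encounter penalties}

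We return to backsliding and divide each of the three behaviors into any number of variants. Defense, for instance, might proceed by litigation, oversight, or protest. We call a zero-diagonal matrix $M$ a \emph{refinement} of $M^{(1)}$ if it has two properties. Entries between distinct variants of the same behavior are negative. Each entry between variants of different behaviors has the sign of the corresponding entry of $M^{(1)}$ and does not exceed it.

Under \eqref{eq:product}, every refinement satisfies (N). Let $m$ be a mixture and $\hat m$ its vector of three behavioral totals. For a variant $i$ of behavior $X$, we have $(Mm)_i\le(M^{(1)}\hat m)_X$. If at least two behaviors are present, condition (N) for $M^{(1)}$ makes this negative for one of them. If only one is present, each of its variants in use has $(Mm)_i<0$.

Every variant can be invaded, so Proposition~2 leaves only the resurgence alternative. Any cycle of invasions passes through all three behaviors, and hence $R$ contains a variant of each. Each face $\Gamma_j$ omits one behavior entirely. This proves the first part of the next result. Methods proves the second.

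\medskip
\noindent\textbf{Proposition 5 (Resurgence of disruption).} \emph{Assume \eqref{eq:product} and replicator dynamics.
\begin{enumerate}
\item[(i)] Let $M$ be a refinement of $M^{(1)}$ satisfying (G), and subtract any encounter penalty. Along almost every trajectory, the total share of each behavior has upper limit one and lower limit zero, the smallest of the three totals decays exponentially, and $W(T)=O((\log T)^{n-2})$.
\item[(ii)] In the three-strategy game $M^{(1)}$, subtract $\kappa x_Px_A$ from the defenders' payoff, with any $\kappa\ge0$. There is exactly one interior equilibrium, and it repels. Every other interior trajectory approaches the boundary cycle and satisfies (i)--(iv) of Proposition~2. Its time average accumulates on all of $\Sigma$, which does not depend on $\kappa$.
\end{enumerate}}

\medskip
Setting $\kappa=0$ in part (ii) recovers the resurgence result of~\cite{Topaz}.

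\section{Discussion}

The product condition is the three-strategy case of a general criterion. In a generic linear game, if no group of strategies is permanent and no single strategy resists all invaders, then almost every population keeps changing its dominant strategy. Takeovers are rare, numbering between a constant times $\log T$ and a constant times $(\log T)^{n-2}$ by time $T$. For the backsliding model, resurgence survives the subdivisions and encounter penalties of Proposition~5. We have retained the standing cost of defense, $a_D>0$, and an infinite population.

The results have four limits. First, \emph{almost every} cannot be replaced by \emph{every non-equilibrium} in general. Take $n=4$, with $M_{i+1,i}=1$ cyclically and all other off-diagonal entries equal to $-2$. The principal minors of orders two, three, and four are $2$ or $-4$, $-10$, and $39$. Every mixture has negative mean payoff, so Proposition~3 applies. Yet the segment $x_1=x_3$, $x_2=x_4$ is invariant by symmetry, contains only one interior equilibrium, and has $\psi\ge1/2$.

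Second, genericity cannot simply be dropped. At equality in \eqref{eq:product}, no subgame is permanent, but the interior equilibrium is surrounded by closed orbits~\cite{Zeeman}.

Third, the necessity in Proposition~3 concerns all faces together. We do not determine whether a permanent subgame attracts populations in which other strategies are also present. The accommodation regime of~\cite{Topaz} lies on this side of the criterion, because its public--disruptor subgame is permanent.

Fourth, the description of resurgence is not complete. Proposition~2(iii) shows that the logarithmic bound on $W$ is optimal for resurgent trajectories when $n=3$, and in every dimension under Proposition~4(ii). We do not know whether the exponent $n-2$ is needed for other games with $n\ge4$. Also, when a strategy has several invaders, its face $\Gamma_j$ is larger than an edge, and we have not shown that trajectories approach the edges of that face.

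\section{Methods}

\subsection{Volume in logarithmic coordinates}

We first prove \eqref{eq:lip}. Since $\|e_i-x\|_1=2(1-x_i)$ and $f$ has bounded derivatives, $|\sigma|$ is at most a constant times $\sum_ix_i(1-x_i)\le2\psi$. The function $f(x)-Mx$ is Lipschitz and vanishes at every vertex, and the nearest vertex is at $\ell^1$-distance $2\psi(x)$. This gives the second bound.

For \eqref{eq:volume}, use the coordinates $u_i=\log(x_i/x_n)$, $i<n$. Then $\dot u_i=f_i-f_n$ and $\partial x/\partial u_i=x_i(e_i-x)$. The divergence is
\[
\sum_{i<n}x_i\,\partial_i(f_i-f_n)=\sigma-\sum_{i\le n}x_i\,\partial_if_n=\sigma.
\]
By Liouville's formula, the time-$T$ map is a diffeomorphism of $\mathbb R^{n-1}$ with Jacobian determinant $\mathcal J_T=\exp\int_0^T\sigma$.

The uniform distribution on $\Delta$ has density $(n-1)!\prod_ix_i\le(n-1)!\,e^{-\|u\|_\infty}$ in these coordinates. This is at most a constant times the integrable function $w(u)=(1+\|u\|_\infty)^{-n}$. Since $\|\dot u\|_\infty\le2L$, we have $w(u(0))\le(1+2LT)^nw(u(T))$. A change of variables now gives
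\[
\mathbb E\,\mathcal J_T\le C(1+2LT)^n\int w(u(T))\,\mathcal J_T\,du(0)=C(1+2LT)^n\int w(u)\,du.
\]

\subsection{Growth rates under invariant measures}

To prove the standard identity \eqref{eq:balance}, let $\varphi_t$ denote the flow and put $v_k=\min(d_i,k)$ for $i\in S$. Invariance gives $\int(v_k-v_k\circ\varphi_1)\,d\nu=0$. The integrand is bounded by $L$ in absolute value, and on $\Delta_S^\circ$ it converges to $\int_0^1f_i\circ\varphi_t\,dt$. Dominated convergence, Fubini's theorem, and invariance give $\int f_i\,d\nu=0$.

\subsection{Minimal mixtures with nonnegative payoffs}

We prove \eqref{eq:minimal} by an argument of a kind familiar from the theory of semimonotone matrices~\cite{CPS}. Let $m$ violate (N) with minimal support $S$. As a vector in $\mathbb R^S$, it is strictly positive and satisfies $M_Sm\ge0$.

Take any strictly positive $w\in\mathbb R^S$ and set $v=M_S^{-1}w$. If $v$ had a negative entry, there would be an $s>0$ for which $m'=m+sv$ is nonnegative and has a zero entry. But $M_Sm'=M_Sm+sw$ is strictly positive. Because the diagonal of $M_S$ vanishes, $m'$ must have at least two positive entries. After normalization, it violates (N) with a smaller support, a contradiction.

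Thus $M_S^{-1}w\ge0$ for every strictly positive $w$, and by continuity $M_S^{-1}$ has nonnegative entries. An invertible matrix has no zero row or column, so $z=M_S^{-1}\mathbf 1$ and $q^\top=\mathbf 1^\top M_S^{-1}$ are strictly positive.

\subsection{The three-strategy game with an encounter penalty}

We prove Proposition~5(ii), adapting the planar argument of~\cite{Topaz}. Conditions (G) and (V) hold by Proposition~4(i). Interior equilibria lie on the segment $\pi_P=\pi_A$, which joins the $D$--$P$ edge to the $D$--$A$ edge. Along it, $\pi_D-\pi_P$ is a polynomial of degree at most two. At the first endpoint it equals $-a_Dx_P-b_Px_D<0$, and at the second it equals $b_Dx_A+a_Ax_D>0$. It therefore has exactly one zero $x^*$ on the segment, and that zero is simple.

The Jacobian at $x^*$ is consequently nonsingular and varies continuously with $\kappa$. Its determinant is positive at $\kappa=0$~\cite{Topaz}, and hence for every $\kappa\ge0$. Its trace is $\sigma(x^*)>0$ by (V). Thus $x^*$ repels.

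By (V), any periodic orbit would have positive mean divergence and would also repel. It would enclose $x^*$. The Poincar\'e--Bendixson theorem would then force a trajectory leaving $x^*$ to approach a periodic orbit, which is impossible when all such orbits repel. There are therefore no periodic orbits.

The same theorem now shows that the limit set of any other interior trajectory consists of vertices and orbits connecting them. The vertices are saddles whose stable manifolds are edges, so this limit set lies in the boundary. The penalty leaves the motion on the edges unchanged, and every invariant measure on the boundary is carried by the vertices. Hence $W(T)=o(T)$. Every vertex can be invaded, so Proposition~2 applies with $R=\{D,P,A\}$.

While $j$ is the most common strategy, \eqref{eq:average} places $\bar x(T)$ within $o(1)$ of the side $(M^{(1)}m)_j=0$ of $\Sigma$. Near the boundary cycle, the lead passes through $D,P,A$ in order. The continuous curve $\bar x(T)$ therefore runs along each side from one corner to the next, and accumulates on all of $\Sigma$.

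\begin{thebibliography}{99}
\bibitem{Topaz} Topaz, C. M. How withheld punishment sustains anti-democratic behavior in an evolutionary game. arXiv:2512.06245 (2025).
\bibitem{MayLeonard} May, R. M. \& Leonard, W. J. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.} \textbf{29}, 243--253 (1975).
\bibitem{Zeeman} Zeeman, E. C. Population dynamics from game theory. In \emph{Global Theory of Dynamical Systems}, Lecture Notes in Math. 819, 471--497 (Springer, 1980).
\bibitem{Gaunersdorfer} Gaunersdorfer, A. Time averages for heteroclinic attractors. \emph{SIAM J. Appl. Math.} \textbf{52}, 1476--1489 (1992).
\bibitem{GH} Gaunersdorfer, A. \& Hofbauer, J. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games Econ. Behav.} \textbf{11}, 279--303 (1995).
\bibitem{Hofbauer94} Hofbauer, J. Heteroclinic cycles in ecological differential equations. \emph{Tatra Mt. Math. Publ.} \textbf{4}, 105--116 (1994).
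\bibitem{HS98} Hofbauer, J. \& Sigmund, K. \emph{Evolutionary Games and Population Dynamics} (Cambridge Univ. Press, 1998).
\bibitem{AMY} Afraimovich, V. S., Moses, G. \& Young, T. R. Two dimensional heteroclinic attractor in the generalized Lotka--Volterra system. arXiv:1509.04570 (2015).
\bibitem{BP} Biggar, O. \& Papadimitriou, C. Computing stable limit cycles of learning in games. arXiv:2602.11315 (2026).
\bibitem{HouBaigent} Hou, Z. \& Baigent, S. Heteroclinic limit cycles in competitive Kolmogorov systems. \emph{Discrete Contin. Dyn. Syst.} \textbf{33}, 4071--4093 (2013).
\bibitem{Viossat} Viossat, Y. Game dynamics and Nash equilibria. \emph{J. Dyn. Games} \textbf{1}, 537--553 (2014).
\bibitem{BHH} Bena\"im, M., Hofbauer, J. \& Hopkins, E. Learning in games with unstable equilibria. \emph{J. Econ. Theory} \textbf{144}, 1694--1709 (2009).
\bibitem{HSV} Hofbauer, J., Sorin, S. \& Viossat, Y. Time average replicator and best-reply dynamics. \emph{Math. Oper. Res.} \textbf{34}, 263--269 (2009).
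\bibitem{Jansen} Jansen, W. A permanence theorem for replicator and Lotka--Volterra systems. \emph{J. Math. Biol.} \textbf{25}, 411--422 (1987).
\bibitem{Schreiber} Schreiber, S. J. Criteria for $C^r$ robust permanence. \emph{J. Differ. Equ.} \textbf{162}, 400--426 (2000).
\bibitem{EshelAkin} Eshel, I. \& Akin, E. Coevolutionary instability of mixed Nash solutions. \emph{J. Math. Biol.} \textbf{18}, 123--133 (1983).
\bibitem{HS03} Hofbauer, J. \& Sigmund, K. Evolutionary game dynamics. \emph{Bull. Amer. Math. Soc.} \textbf{40}, 479--519 (2003).
\bibitem{CP} Cheung, Y. K. \& Piliouras, G. Chaos, extremism and optimism: volume analysis of learning in games. arXiv:2005.13996 (2020).
\bibitem{Hirota} Hirota, D. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944 (2026).
\bibitem{TNP} Traulsen, A., Nowak, M. A. \& Pacheco, J. M. Stochastic dynamics of invasion and fixation. \emph{Phys. Rev. E} \textbf{74}, 011909 (2006).
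\bibitem{CPS} Cottle, R. W., Pang, J.-S. \& Stone, R. E. \emph{The Linear Complementarity Problem} (Academic Press, 1992).
\end{thebibliography}

\end{document}
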